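# Learning Causal Graphs at Exactly Optimal Cost with Additional Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of orienting an essential graph on $n$ variables with $m$ non-adaptive interventions of size at most $k$, when every variable has an intervention cost. The problem is NP-hard, and no guarantee was known for general costs. We show that a design with the same sparsity and no more than the optimal cost can be found in polynomial time using $2m+O(\sqrt{m\log n})$ interventions. The factor 2 is sharp: with $(2-\varepsilon)m$ interventions it is NP-hard even to come within a factor $1+\delta$ of the optimal cost, for some $\delta>0$. If interventions may be $\alpha$ times larger, the threshold is exactly $1+1/\alpha$. Without a sparsity constraint, $O(\sqrt{m\log n})$ additional interventions suffice, and this order is necessary unless $\mathrm P=\mathrm{NP}$. Finally, we show that no constant factor approximation is possible if additional interventions are forbidden, or if costs are submodular.

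## 1 Introduction

Observational data determines a causal graph only up to its essential graph. The remaining edge directions have to be found by experiment. An experimenter faces three limits at once: how many experiments can be run, how many variables can be manipulated in each, and how much the manipulations cost.

Kocaoglu et al. [20] formulated the search for the cheapest design with at most $m$ interventions. Lindgren et al. [21] proved this problem NP-hard. They gave a $(2+\varepsilon)$-approximation for $m\ge\log\chi+\log\log n+5$, where $\chi$ is the chromatic number. They also introduced the problem with all three limits, the *minimum cost $k$-sparse intervention design problem*. For it they obtained a guarantee for unit costs on sparse graphs, and proposed a heuristic for general costs.

An approximation algorithm pays for computational efficiency with a more expensive design. We ask whether it can pay with additional interventions instead. How many interventions does a polynomial time algorithm need in order to spend no more than the best design with $m$ interventions?

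Our contributions:

- We find the exact threshold for the minimum cost $k$-sparse problem. Optimal cost is attainable with interventions of size $\alpha k$ using $(1+1/\alpha)m+O(\sqrt{m\log n})$ of them. For every $\alpha\ge1$, improving the coefficient $1+1/\alpha$ is NP-hard (Theorems 8 and 9).
- We show that without sparsity, the number of additional interventions needed for optimal cost is $\Theta(\sqrt{m\log n})$ in the worst case (Theorems 5 and 6).
- We show that with no additional interventions there is no constant factor approximation unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis (ETH), the best ratio is $\Theta(\log\chi)$ (Theorem 4).
- We show that additional interventions do not help when the cost of an experiment is submodular. The best ratio is then $\Theta(\log n)$, even on the complete graph (Theorem 11).

The algorithm behind the first two results is deterministic and applies to every chordal graph. It also allows the price of a variable to change arbitrarily each time the variable is used.

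## 2 Minimum Cost Intervention Design

### 2.1 Relevant Graph Theory Concepts

Throughout, $G=(V,E)$ is a chordal graph with $n$ vertices, at least one edge, chromatic number $\chi$ and maximum degree $\Delta$. We write $\omega(U)$ for the size of the largest clique inside $U\subseteq V$. We write $\log$ for the binary logarithm.

We use the following standard facts.

- A graph is chordal exactly when it can be emptied by repeatedly deleting a vertex whose neighbors form a clique.
- A chordal graph has at most $n$ maximal cliques.
- Every $U\subseteq V$ can be properly colored with $\omega(U)$ colors in polynomial time. A maximum weight independent set can also be found in polynomial time [11].
- A nonnegative vector with sum at most 1 on every clique is a convex combination of indicator vectors of independent sets [7].

We also need a minimum weight vertex cover among those of size at most a given number. This is a polynomial time dynamic program on a tree decomposition whose bags are cliques. A state records the size of the partial cover and which vertex of the bag, if any, is left out of it.

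### 2.2 Causal Graphs and Interventional Learning

We work in the model of [20, 21]. There are no latent confounders, the essential graph is known, and $G$ is its undirected part. Intervening on $I\subseteq V$ reveals the direction of each edge with exactly one endpoint in $I$. A non-adaptive design identifies every causal graph consistent with the observations if and only if each edge of $G$ is cut in this way [20]. Every chordal graph occurs as an essential graph [21].

### 2.3 Graph Separating Systems and Minimum Cost Intervention Design

**Definition 1 (Design).** A *design*, or graph separating system, is a list $I_1,\dots,I_M\subseteq V$ such that every edge has exactly one endpoint in some $I_j$. It is *$k$-sparse* if all $|I_j|\le k$.

The *color* of $v$ is the vector in $\{0,1\}^M$ that records which interventions contain $v$. A list of sets is a design exactly when this coloring is proper. The *level* of a color is its number of ones, and $\ell_v$ denotes the level of the color of $v$.

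**Definition 2 (Cost).** Given nonnegative integer weights $w_v$, the cost of a design is $\sum_v w_v\ell_v$. More generally, given nonnegative integer *prices* $w_{v,0},w_{v,1},\dots$, the cost is $\sum_v\sum_{h<\ell_v}w_{v,h}$.

General prices model setup costs, discounts and limited supplies. Theorems 6 and 8, Corollary 7 and Proposition 10 hold for general prices. Theorems 4, 5 and 9 concern ordinary weights.

**Definition 3 (Design Problems).** The *minimum cost $k$-sparse intervention design problem* asks for a cheapest $k$-sparse design with at most $m$ interventions. Its optimal cost is $\mathrm{OPT}(m,k)$. The *minimum cost intervention design problem* is the case $k=n$, and its optimal cost is $\mathrm{OPT}(m)$.

We assume $m\ge\lceil\log\chi\rceil$, since otherwise no design exists.

## 3 Related Work

Without costs, $\lceil\log\chi\rceil$ interventions are necessary and sufficient [15]. Sparse designs for the complete graph go back to Katona [18], and were brought to causal learning by Hyttinen et al. [16] and Shanmugam et al. [25].

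Kocaoglu et al. [20] solved the minimum cost problem for unlimited $m$. For bounded $m$ they proposed greedy algorithms, including one for interval graphs that extracts subgraphs of bounded chromatic number. To our knowledge, the results of Lindgren et al. [21] remain the best published ones for general chordal graphs. Later work treats latent variables [1], designs that may leave edges unoriented [2], and adaptive designs [6].

Guarantees of optimal cost under a relaxed constraint are familiar from degree bounded spanning trees [26]. Our algorithm concatenates subgraphs of increasing chromatic number, as Halldórsson et al. [13] do for sum coloring. Finding one such subgraph of maximum weight is NP-hard on chordal graphs [28]. DeHaan and Friggstad [8] approximate it by rounding the clique relaxation that we also use. They preserve the number of colors and lose some weight, while we do the reverse. Our rounding combines pipage rounding [3] with pessimistic estimators [23], in the manner of Harvey and Olver [14]. The idea of choosing the vertices of level 0 separately appears in [21].

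Theorem 5 adapts the gap amplification that Charikar et al. [5] used for discrepancy. Theorem 11 uses the indistinguishability method of Svitkina and Fleischer [27].

## 4 Hardness of Minimum Cost Intervention Design

We first show that the slack in $m$ assumed in [21] cannot be removed.

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, the minimum cost intervention design problem has no constant factor approximation, even with unit weights. It has a polynomial time $O(\log\chi)$-approximation, and under ETH this order is optimal.*

The hard instances have $\chi=2^m$, so every maximum clique uses every color. The next theorem shows that exact optimality remains hard with many additional interventions.

**Theorem 5.** *There is an absolute constant $c>0$ such that, given a chordal graph with unit weights and integers $m$ and $W$, it is NP-hard to distinguish the following cases.*

1. *$\mathrm{OPT}(m)\le W$.*
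2. *Every design with at most $m+c\sqrt{m\ln n}$ interventions costs more than $W$.*

*For every constant $a$, this holds on instances with $n\ge m^a$. Under ETH, no polynomial time algorithm distinguishes the cases even when $m\le(\log n)^{O(1)}$.*

Both proofs are in Appendix C.

## 5 Optimality Guarantees for Minimum Cost Intervention Design

Let $B_h=\sum_{i\le h}\binom mi$, and let $H$ be the least $h$ with $B_h\ge\chi$. In a design with $m$ interventions, a clique has at most $B_h$ vertices of level at most $h$. If the design is $k$-sparse, the levels also sum to at most $km$. Our relaxation keeps only these conditions.

Fix a vertex cover $S$, representing the vertices that are intervened on. For $1\le h<H$, the variable $z_{v,h}\in[0,1]$ represents the statement $\ell_v\le h$. Consider the linear program

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v\in S}w_{v,0}+\sum_{v,h}w_{v,h}(1-z_{v,h})\\
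\text{subject to}\quad&\sum_{v\in K}z_{v,h}\le B_h\quad\text{for all $h$ and all maximal cliques $K$},\\
&|S|+\sum_{v,h}(1-z_{v,h})\le km.
\end{aligned}\tag{1}
$$

The program does not require the choices for different $h$ to be consistent with each other or with $S$. This lets us treat level 0 exactly and round the other levels one threshold at a time.

> **Algorithm 1: Optimal Cost Design with Additional Interventions**
>
> Input: a chordal graph $G$, prices, integers $m$ and $k$, and optionally a size bound $k'\ge k$.
>
> 1. For each $\sigma\in\{0,\dots,n\}$, find a vertex cover $S$ of size at most $\sigma$ that minimizes $\sum_{v\in S}w_{v,0}$, and solve (1). Keep the best feasible pair $(S,z)$.
> 2. Round $z$ to sets $U_1,\dots,U_{H-1}$ without increasing the objective. Put $U_0=V\setminus S$ and $U_H=V$.
> 3. Give each vertex $v$ the level $\min\{h:v\in U_h\}$. Properly color the vertices of level $h$ with vectors that have $h$ ones.
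> 4. If $k'$ is given, split each intervention into as few parts of size at most $k'$ as possible.

Define
$$s=\min\{4m,\ 12\sqrt{m\ln n}\}+8 .$$

**Theorem 6.** *With $k=n$ and without Step 4, Algorithm 1 returns in polynomial time a design with at most $m+s$ interventions and cost at most $\mathrm{OPT}(m)$.*

The proof is in Appendix A. When $m$ is large compared with $\log n$, the rounding enlarges each clique constraint by a factor $1+O(\sqrt{\log n/m})$. Enlarging $m$ by the same factor supplies enough colors at every level. When $m$ is small, we instead round by greedily removing maximum weight independent sets.

Theorem 5 shows that the order $\sqrt{m\log n}$ cannot be improved. We do not determine its constant, and we do not claim that $s$ is optimal when $m=O(\log n)$. Theorem 6 is incomparable with the guarantee of [21], which stays within $m$ interventions.

The hardness proof of [21] uses interval graphs. On these graphs far fewer additional interventions are needed.

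**Corollary 7.** *If $G$ is an interval graph and $m\ge4\lceil\log\chi\rceil$, a design with $m+2$ interventions and cost at most $\mathrm{OPT}(m)$ can be found in polynomial time.*

## 6 Algorithms and Hardness for $k$-Sparse Intervention Design

The next two theorems are our main result.

**Theorem 8.** *Suppose a $k$-sparse design with $m$ interventions exists, and let $k'=\alpha k\ge k$ be an integer. Algorithm 1 returns in polynomial time a $k'$-sparse design with cost at most $\mathrm{OPT}(m,k)$ and at most*
$$\Big(1+\frac1\alpha\Big)m+s$$
*interventions.*

For $\alpha=1$, neither the cost nor the sparsity is relaxed. The design has at most $6m+8$ interventions, and $(2+o(1))m$ when $m/\log n\to\infty$.

Step 4 makes no attempt to balance the interventions before splitting them. Nevertheless, no polynomial time algorithm has a better leading term unless $\mathrm P=\mathrm{NP}$.

**Theorem 9.** *For every $\varepsilon>0$ there are $\delta>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to distinguish the following cases.*

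1. *$\mathrm{OPT}(m,k)\le W$.*
2. *For every $\alpha\ge1$, every $\alpha k$-sparse design with at most $(1+1/\alpha-\varepsilon)m$ interventions costs more than $(1+\delta)W$.*

*The instances have $n=O(m)$.*

See Appendix B for the proofs. In the hard instances, a cheap design has two tasks. It must give about $m$ vertices of a clique their own interventions. It must also intervene once on about $km$ further vertices, and which vertices these are depends on its choice of level 0. The same interventions can serve both tasks only if the two choices together solve a Label Cover instance. Otherwise the tasks take about $m$ and $m/\alpha$ separate interventions.

On sparse graphs the overhead is smaller. The second statement below solves the weighted problem exactly whenever the number of interventions exceeds the maximum degree.

**Proposition 10.** *Suppose a $k$-sparse design with $m$ interventions exists. In polynomial time one can find a $k$-sparse design of cost at most $\mathrm{OPT}(m,k)$ with fewer than $m+\chi$ interventions. If $m>\Delta$, then $m$ interventions suffice.*

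## 7 Submodular Intervention Costs

When variables share reagents or equipment, an experiment can cost less than the sum of its parts. The usual model is a monotone submodular function $f$ with $f(\emptyset)=0$, given by a value oracle. A design then costs $\sum_jf(I_j)$.

**Theorem 11.** *With submodular costs and no limit on the number of interventions, there is a polynomial time $2\lceil\log(\chi+1)\rceil$-approximation. Conversely, for infinitely many $n$, no randomized algorithm running in time $2^{n^{1/5}}$ achieves a ratio below $(\log n)/512$ with probability at least $1/2$ on every instance on the complete graph $K_n$.*

The proof is in Appendix D. It hides a grid whose rows and columns are cheap, while all other sets that an algorithm is likely to query have a cost that depends only on their size.

# Appendix

## A Proof of the Optimality Guarantees

### A.1 The Relaxation

Since $B_h\ge2^h$ for $h\le m$, we have $1\le H\le\lceil\log\chi\rceil\le m$.

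**Lemma 12.** *If a $k$-sparse design with $m$ interventions exists, Step 1 finds a feasible pair $(S,z)$ with objective value at most $\mathrm{OPT}(m,k)$.*

*Proof.* Let $\ell^*$ be the levels of an optimal design. The set $S^*=\{v:\ell_v^*\ge1\}$ is a vertex cover. For $\sigma=|S^*|$, the cover $S$ found in Step 1 is no larger and no more expensive than $S^*$.

Set $z_{v,h}=1$ if $\ell^*_v\le h$, and $z_{v,h}=0$ otherwise. The vertices of a clique have distinct colors, and only $B_h$ colors have level at most $h$. So the clique constraints hold. Also
$$|S|+\sum_{v,h}(1-z_{v,h})\le\sum_v\ell_v^*\le km.$$
In the same way, the objective is at most $\sum_v\sum_{h<\ell_v^*}w_{v,h}$. ∎

**Lemma 13.** *Suppose $U_H=V$ and $\omega(U_h)\le\binom Mh$ for $0\le h\le H$. Then Step 3 gives a design with $M$ interventions such that*
$$\mathrm{cost}\le\sum_{h<H}\sum_{v\notin U_h}w_{v,h},\qquad\sum_v\ell_v\le\sum_{h<H}|V\setminus U_h|.$$

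*Proof.* The vertices of level $h$ lie in $U_h$, so the $\binom Mh$ colors of that level suffice for them. Vertices of different levels have different colors. Both inequalities hold because $h<\ell_v$ implies $v\notin U_h$. ∎

### A.2 Rounding Without Increasing the Cost

We give one rounding for large $m$ and one for all $m$.

**Lemma 14.** *Suppose $H\ge2$ and $m\ge9\ln n$. Let $D=\lceil3\sqrt{m\ln n}\,\rceil$ and $\theta=D/m$. A feasible solution of (1) can be rounded in polynomial time, without increasing the objective, so that*
$$\omega(U_h)\le(1+\theta)B_h+1\quad(1\le h<H),\qquad\sum_{0\le h<H}|V\setminus U_h|<k(m+1).$$

*Proof.* We have $\theta\le1$. Since $H\ge2$, we also have $m+1=B_1<\chi\le n$. Define
$$
\Psi(z)=\frac{|S|+\sum_{v,h}(1-z_{v,h})}{k(m+1)}+\sum_{h,K}(1+\theta)^{-\lceil(1+\theta)B_h\rceil}\prod_{v\in K}(1+\theta z_{v,h}),
$$
where $1\le h<H$ and $K$ ranges over the maximal cliques. At a feasible $z$, each term of the second sum is at most
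$$\exp\big(\theta B_h-(1+\theta)B_h\ln(1+\theta)\big)\le\exp(-\theta^2B_h/3)\le n^{-3},$$
because $B_h\ge m$. There are fewer than $n^2$ terms. Hence $\Psi(z)<\frac m{m+1}+\frac1n\le1$.

We now make coordinates integral, keeping the objective fixed and never increasing $\Psi$. If a fractional coordinate has price zero, then $\Psi$ is affine in it, and we move it to the better of 0 and 1.

Suppose two fractional coordinates $i,j$ have positive prices $w_i,w_j$. Consider the line through $z$ in direction $w_je_i-w_ie_j$. The objective is constant on this line. The function $\Psi$ is multilinear and its mixed second derivatives are nonnegative on the unit cube. Its second derivative along the line is therefore $-2w_iw_j\,\partial_i\partial_j\Psi\le0$. So at one of the two points where the line leaves the cube, $\Psi$ is no larger than before. We move there, which makes another coordinate integral.

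Eventually at most one coordinate is fractional. All terms of $\Psi$ are nonnegative, so each is below 1. In particular, for each $h$ and $K$, fewer than $\lceil(1+\theta)B_h\rceil$ vertices of $K$ have $z_{v,h}=1$.

Set the remaining fractional coordinate, if any, to 1, and let $U_h=\{v:z_{v,h}=1\}$. This adds at most one vertex to any clique. It increases neither the objective nor the first term of $\Psi$. The stated bounds follow.

All numbers have polynomial length. Indeed $B_h<n$ for $h<H$, and each product $w_iz_i$ remains an integer combination of the initial products and the prices. ∎

**Lemma 15.** *A feasible solution of (1) can be rounded in polynomial time, without increasing the objective, so that*
$$\omega(U_h)\le4B_h\quad(1\le h<H),\qquad\sum_{0\le h<H}|V\setminus U_h|\le2km.$$

*Proof.* Fix $h$ and drop it from the notation. Let $A=\{v:z_v\ge1/2\}$, so that $\omega(A)\le2B$. From $V\setminus A$, remove a maximum weight independent set $2B$ times. Let $T$ be the union of the removed sets, and put $U=A\cup T$. Then $\omega(U)\le4B$ and $|V\setminus U|\le2\sum_v(1-z_v)$.

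It remains to show $w(T)\ge Y$, where $Y=\sum_{v\notin A}w_vz_v$. Suppose $w(T)<Y$. In every round, the remaining vertices satisfy $\sum w_vz_v\ge Y-w(T)/2>Y/2$. On these vertices, $z/B$ is a convex combination of independent sets. So every round removes weight more than $Y/(2B)$. This gives $w(T)>Y$, a contradiction. ∎

### A.3 Counting Colors

**Lemma 16.**

1. *If $1\le h\le m/4$ and $M\ge m+2$, then $\binom Mh\ge\frac M{m+2}B_h$.*
2. *If $1\le h\le m$, then $\binom{4m+4}h\ge4B_h$.*

*Proof.* For $i\le h$ we have $\binom m{i-1}/\binom mi\le h/(m-h+1)$. Summing a geometric series gives, for $h\le m/4$,
$$B_h\le\Big(1+\frac h{m-2h+1}\Big)\binom mh\le\Big(1+\frac2m\Big)^h\binom mh .$$
Therefore $\binom Mh\ge(M/m)^h\binom mh\ge\big(\frac M{m+2}\big)^hB_h$, which proves the first claim.

The second claim is an equality for $h=1$. For $h\ge2$, Vandermonde's identity gives $\binom{m+h}h\ge B_h$, and so $\binom{4m}h\ge2^h\binom{2m}h\ge4B_h$. ∎

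*Proof of Theorem 6.* We check the hypothesis of Lemma 13, allowing any $k$ for later use. We always have $\omega(U_0)\le1$ and $\omega(U_H)=\chi\le B_H$.

*Case 1: $H=1$.* Nothing needs rounding, and $M=m+1$ suffices. The levels sum to at most $km$.

*Case 2: $H\ge2$ and $m\ge9\ln n$.* Here $n\ge4$ and $m>6\log n$, so $H\le\lceil\log n\rceil\le m/4$. Use Lemma 14 and take $M=m+D+6$. Since $D\le m$ and $m\ge2$,
$$\frac M{m+2}\ge1+\frac{D+1}m .$$
By Lemma 16 and $B_h\ge m$, we get $\binom Mh\ge(1+\theta)B_h+1$ for $1\le h\le H$. The levels sum to less than $k(m+1)$.

*Case 3: $H\ge2$ and $m<9\ln n$.* Here $s=4m+8$. Use Lemma 15 and take $M=4m+4$, which suffices by Lemma 16. The levels sum to at most $2km$.

In each case $M\le m+s-1$. By Lemmas 12 and 13, the cost is at most $\mathrm{OPT}(m,k)$. ∎

*Proof of Corollary 7.* For $k=n$ the last constraint of (1) is redundant. The clique matrix of an interval graph has the consecutive ones property, so it is totally unimodular. Thus (1) has an integral optimum, and we obtain $\omega(U_h)\le B_h$ for all $h$. Since $H\le m/4$, Lemma 16 allows $M=m+2$. ∎

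## B Proof of Results on $k$-Sparse Intervention Design

### B.1 Upper Bounds

*Proof of Theorem 8.* If $I$ contains $u$ but not $v$, then so does one of its parts. Thus splitting preserves the design property. It also preserves all levels, and hence the cost.

After splitting there are at most $M+\sum_v\ell_v/k'$ interventions. In Cases 1 and 2 above, this is at most $(m+s-1)+(m/\alpha+1)$. In Case 3 it is at most $4m+4+2m/\alpha\le m+m/\alpha+s$. ∎

*Proof of Proposition 10.* Let $S$ minimize $\sum_{v\in S}w_{v,0}$ among vertex covers of size at most $km$. This minimum is at most $\mathrm{OPT}(m,k)$, and any partition of $S$ into independent sets is a design with this cost. Splitting a $\chi$-coloring of $S$ gives fewer than $m+\chi$ sets of size at most $k$.

If $m>\Delta$, the Hajnal–Szemerédi theorem gives a proper $m$-coloring of $S$ whose class sizes differ by at most one. It can be found in polynomial time [19], and its classes have size at most $k$. ∎

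### B.2 Proof of Theorem 9

A *Label Cover* instance is a bipartite graph with sides $X,Y$ and edge set $F$, together with a map $\pi_e:[L]\to[L]$ for each edge. Labelings $a:X\to[L]$ and $b:Y\to[L]$ satisfy $e=xy$ if $\pi_e(a(x))=b(y)$. We use the following consequence of the PCP theorem and parallel repetition.

**Theorem 17 ([24, 10]).** *For every $\eta>0$ there are constants $L,d$ such that the following is NP-hard. Given an instance without isolated vertices in which every $x\in X$ has degree $d$, distinguish the case that all edges can be satisfied from the case that at most an $\eta$ fraction can.*

Let $\varepsilon<1/20$ be the reciprocal of an integer. We prove the theorem with $15\varepsilon$ in place of $\varepsilon$, which is equivalent. Apply Theorem 17 with $\eta=\varepsilon^2/3$, and write $\nu=|X|$. By taking disjoint copies, assume $\nu\ge4L/\varepsilon$. Set
$$k_0=\frac{3Ld}\varepsilon,\qquad\delta=\frac{\varepsilon^2}{8L},\qquad t=\Big\lfloor\frac{k-2L}d\Big\rfloor,\qquad m=\lfloor(1+\varepsilon)\nu\rfloor .$$
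For $k\ge k_0$ we have $(1-\varepsilon)k\le td\le k-2L$.

**The graph.** There are three kinds of vertices.

- For each $x\in X$ and $a\in[L]$ there is a *hub* $(x,a)$ of weight $td$. All hubs form one clique.
- For each $y\in Y$ and $b\in[L]$ there is a *center* $(y,b)$ of weight $2t\deg(y)/\varepsilon$. It is adjacent to all hubs and to the other centers of $y$.
- For each edge $e=xy$ and $b\in[L]$ there are $t$ *leaves* of weight $1/\varepsilon$. Each is adjacent to the center $(y,b)$ and to all hubs except the hubs $(x,a)$ with $\pi_e(a)=b$.

Deleting the leaves, then the centers, then the hubs shows that the graph is chordal. It has $O(m)$ vertices. Put
$$\beta_y=\frac{(2L-1)\,t\deg(y)}\varepsilon,\qquad W=(2L-1)td\nu+\sum_y\beta_y=(2L-1)\Big(1+\frac1\varepsilon\Big)td\nu .$$
Note that $\delta W\le\varepsilon td\nu/2$.

**Completeness.** Suppose $a,b$ satisfy all edges. Identify $X$ with $\mathbb Z_\nu$, and create an intervention $I_x$ for each $x\in X$.

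- Put the hub $(x,a(x))$ in $I_x$ only.
- Assign the other $(L-1)\nu$ hubs bijectively to the pairs $\{I_x,I_{x+j}\}$ with $x\in X$ and $1\le j<L$. These pairs are distinct because $\nu>2L$.
- Give the center $(y,b(y))$ level 0. Put its leaves for the edge $xy$ in $I_x$ only. They are not adjacent to $(x,a(x))$.
- Give all other leaves level 0.
- Group the other centers by label into $L$ independent sets, and split these into new interventions of size at most $k$.

This coloring is proper. Each $I_x$ has size $1+2(L-1)+td\le k$. Since $|Y|\le d\nu$, the last step creates at most $L(d\nu/k+1)\le\varepsilon\nu$ interventions. The hubs cost $(2L-1)td\nu$, and the centers and leaves of $y$ cost $\beta_y$. Hence $\mathrm{OPT}(m,k)\le W$.

**Soundness.** Suppose no labeling satisfies more than an $\eta$ fraction of the edges. Consider an $\alpha k$-sparse design with $M\le2m\le3\nu$ interventions and cost at most $(1+\delta)W$.

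At most one center of each $y$ has level 0. Let $b(y)$ be its label if it exists, and an arbitrary label otherwise. Call a leaf *active* if it has level 1 and its center has level 0. Let $g_y\le t\deg(y)$ be the number of active leaves of $y$, and let $g=\sum_yg_y$.

The centers and leaves of $y$ cost at least
$$\beta_y+\frac{t\deg(y)-g_y}\varepsilon .$$
Indeed, if some center of $y$ has level 0, then each of its leaves is active or has level at least 2, and the other centers have positive level. If none has level 0, the centers alone cost at least $2Lt\deg(y)/\varepsilon$.

Let $T$ be the set of hubs of level 1. At most one hub has level 0, so the hubs cost at least $td(2L\nu-|T|-2)$. Adding these bounds gives
$$(1+\delta)W\ge W+\frac{td\nu-g}\varepsilon+td(\nu-|T|-2).$$
Using $\delta W\le\varepsilon td\nu/2$ and $2\le\varepsilon\nu/2$, we obtain
$$0\le\frac{td\nu-g}\varepsilon\le td\big(|T|-(1-\varepsilon)\nu\big).$$
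The hubs of $T$ lie in distinct interventions, so $|T|\le3\nu$. Consequently
$$|T|\ge(1-\varepsilon)\nu,\qquad g\ge(1-3\varepsilon)td\nu.\tag{2}$$

Call $e=xy$ *good* if $T$ contains a hub $(x,a)$ with $\pi_e(a)=b(y)$. We claim that at most $2\varepsilon d\nu$ edges are good. At most $\varepsilon\nu$ vertices $x$ have more than $3/\varepsilon$ hubs in $T$, and they meet at most $\varepsilon d\nu$ edges. Label every other $x$ by a uniformly random one of its hubs in $T$, if it has any. Each good edge at such a vertex is satisfied with probability at least $\varepsilon/3$. So there are at most $3\eta d\nu/\varepsilon=\varepsilon d\nu$ of these edges, which proves the claim.

An active leaf that shares an intervention with a hub of $T$ has the same color as that hub. The two are then nonadjacent, so the leaf belongs to a good edge. Each edge has at most $t$ active leaves. By (2), at least $(1-5\varepsilon)td\nu\ge(1-6\varepsilon)k\nu$ leaves therefore lie in interventions with no hub of $T$. Each such intervention holds at most $\alpha k$ vertices. Hence
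$$M\ge(1-\varepsilon)\nu+\frac{(1-6\varepsilon)\nu}\alpha\ge(1-7\varepsilon)\Big(1+\frac1\alpha\Big)m>\Big(1+\frac1\alpha-15\varepsilon\Big)m.\qquad∎$$

## C Proof of Hardness Without Sparsity

### C.1 The Source Problem

An instance of three dimensional matching has disjoint sets $X_1,X_2,X_3$ of $q$ elements each and a family $U\subseteq X_1\times X_2\times X_3$ of $N$ triples.

**Theorem 18 ([22]).** *There are constants $d$ and $\gamma>0$ such that the following is NP-hard. Given an instance in which each element lies in at most $d$ triples, distinguish the case that there are $q$ disjoint triples (a yes instance) from the case that there are at most $(1-\gamma)q$ (a no instance).*

We may assume that every element lies in a triple, so $q\le N\le dq$. By taking disjoint copies we may assume that $q$ is large. For statements under ETH, we start from a 3SAT formula with $\nu$ variables and obtain an instance with $\nu\le q\le\nu^{O(1)}$.

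**Lemma 19.** *Let $T\subseteq U$ in a no instance.*

1. *If $|T|\le q$, then $T$ leaves at least $\gamma q$ elements uncovered.*
2. *In some part $X_i$, at least $\gamma q/(3d)$ elements are not covered exactly once by $T$.*

*Proof.* Take a maximal disjoint subfamily of $T$. Every other triple of $T$ covers at most two further elements. So $T$ covers at most $2|T|+(1-\gamma)q$ elements, which gives the first claim.

For the second, call an element bad if it is not covered exactly once, and let $b$ be the number of bad elements. The triples of $T$ without a bad element are disjoint, so they miss at least $3\gamma q$ elements. Each missed element is bad or shares a triple with a bad element. Hence $3\gamma q\le(2d+1)b\le3db$, and one of the three parts contains at least $b/3$ bad elements. ∎

### C.2 Proof of Theorem 4

**Upper bound.** Suppose $2^m>\chi$. Take a minimum weight vertex cover and color it with nonzero vectors of length $\lceil\log(\chi+1)\rceil\le m$.

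Suppose $2^m=\chi$. Then the vertices of level 0 must meet every maximum clique. We can find a heaviest independent set with this property by giving each vertex a large bonus for every maximum clique that contains it. Its complement has clique number $\chi-1$, so it can be colored with the nonzero vectors.

In both cases the weight of the cover is at most $\mathrm{OPT}(m)$, and all levels are $O(\log\chi)$.

**The reduction.** Let $m\ge2\log N+2$ be even. Put $r=2^{m/2+1}$ and $t=m2^{m+1}$, so that $rN\le2^m$. Start with a clique $R$ of size $2^m$. In it choose disjoint sets $C,P_1,\dots,P_r$ with $|C|=q$ and $|P_i|=N-q$. For each $i$, add a *branch* as follows.

- Add a clique $U_i$ with one vertex for each triple, joined to all of $R\setminus(C\cup P_i)$.
- For each element $e$, add $t$ leaves. Join them to $R\setminus(C\cup P_i)$ and to the triples in $U_i$ that do not contain $e$.

The graph is chordal, has $\chi=2^m$, and has $2^{O(m)}$ vertices. In any design with $m$ interventions, $U_i$ uses exactly the colors of $C\cup P_i$. A leaf of $e$ must have the color of a triple in its branch that contains $e$.

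Let $h\ge1$ be least with $B_h\ge q$. In a yes instance, give $C$ colors of level at most $h$. In each branch, give these colors to a perfect matching, and give each leaf the color of the matching triple that contains its element. The vertices other than leaves cost at most $t$ in total. Thus $\mathrm{OPT}(m)\le4qrth$.

Now consider a no instance. At most $2^{m/2}=r/2$ colors have level at most $m/10$. So for at least $r/2$ branches, $P_i$ has no such color. In each of these, at most $q$ triples have level at most $m/10$. By Lemma 19, at least $\gamma qt$ leaves of the branch have a higher level. Thus $\mathrm{OPT}(m)\ge\gamma qrtm/20$.

The gap is $\gamma m/(80h)$. For a constant integer $a\ge2$, take $m=2a\lceil\log N\rceil$. The reduction is polynomial and $h\le\lceil\log q\rceil$, so the gap is at least $\gamma a/40$. This excludes every constant ratio.

For the ETH statement take $m=2\lceil\sqrt\nu\,\rceil$. Then $h=O(1)$, the gap is $\Omega(\log\chi)$, and the reduction takes time $2^{O(\sqrt\nu)}$. ∎

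### C.3 Proof of Theorem 5

**Lemma 20.** *For $1\le t\le q$ one can construct, in time polynomial in $q2^t$, a family of $O(q^22^t)$ vectors in $\{\pm1\}^q$ with the following property. For every $y\in\mathbb Z^q$ with $b$ nonzero entries, some $\sigma$ in the family has $\langle\sigma,y\rangle\ge b\sqrt{t/(6q)}$.*

*Proof.* Split the coordinates into $t$ blocks of size at most $2q/t$. Take a 4-wise independent family of $O(q^2)$ sign vectors [4], and include all $2^t$ ways of negating blocks of each vector.

For a random vector of the original family, let $Z_j$ be its inner product with $y$ on block $j$. Let $b_j$ be the number of nonzero entries of $y$ in that block. Then $\mathbb EZ_j^2\ge b_j$ and $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$. Hölder's inequality gives
$$\mathbb E|Z_j|\ge\sqrt{b_j/3}\ge b_j\sqrt{t/(6q)} .$$
Choose a vector for which $\sum_j|Z_j|$ is at least its mean, and negate the blocks with $Z_j<0$. ∎

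**The graph.** Let $t$ be an integer with $\log q\le t\le q$, and put $m=q$. Identify each part $X_i$ with the coordinates in Lemma 20. Let $\mathcal A$ consist of $X_1$ and of the sets $\{e\in X_i:\sigma_e=1\}$, for all three parts and all $\sigma$ in the family. For $A\in\mathcal A$, let $U_A$ be the set of triples that meet $A$.

Make $U$ a clique. For each $A\in\mathcal A$, add $2N$ disjoint cliques of size $q-|A|+1$, called the *pads* of $A$, and join each to all of $U_A$. The graph is chordal and has $O(q^42^t)\le2^{6t}$ vertices. Add isolated vertices so that $n=2^{6t}$. Put
$$W=2N-q+\sum_{\text{pads }P}(|P|-1).$$

**Completeness.** Give the $q$ triples of a perfect matching the $q$ colors of level 1. Give the other triples distinct colors of level 2, which is possible for large $q$. Exactly $|A|$ matching triples lie in $U_A$. So each pad of $A$ can use the zero vector and the other $q-|A|$ colors of level 1. With the isolated vertices at level 0, the cost is $W$.

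**Soundness.** Consider a design with $M$ interventions and cost at most $W$ for a no instance. A pad $P$ costs at least $|P|-1$. Equality means that one vertex has level 0 and the rest have level 1, and we call such a pad *tight*. Every $A$ has a tight pad, since otherwise the cost exceeds $W$.

A tight pad of $X_1$ is a vertex of level 0 adjacent to all of $U$, so no triple has level 0. The triples cost at most $2N-q$ in total. Hence the set $T$ of triples of level 1 has $|T|\ge q$.

Take the part $X_i$ given by the second claim of Lemma 19. For $e\in X_i$, let $y_e$ be the number of triples of $T$ that contain $e$, minus one. Then $\sum_ey_e=|T|-q\ge0$, and $y$ has at least $\gamma q/(3d)$ nonzero entries. Let $\sigma$ be given by Lemma 20, and let $A=\{e\in X_i:\sigma_e=1\}$. We get
$$\sum_{e\in A}y_e=\frac12\Big(\sum_ey_e+\langle\sigma,y\rangle\Big)>\frac{\gamma\sqrt{qt}}{15d}.$$

The triples in $T\cap U_A$ and the $q-|A|$ vertices of level 1 in a tight pad of $A$ form a clique. They need distinct colors of level 1, so
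$$M\ge|T\cap U_A|+q-|A|=q+\sum_{e\in A}y_e .$$
Since $\ln n<5t$, this gives $M>m+c\sqrt{m\ln n}$ with $c=\gamma/(35d)$.

For an integer $a\ge1$, taking $t=a\lceil\log q\rceil$ gives a polynomial reduction with $n\ge m^a$. Taking $t=\lceil\sqrt\nu\,\rceil$ gives a reduction in time $2^{O(\sqrt\nu)}$ with $m\le(\log n)^{O(1)}$. ∎

## D Proof of the Result on Submodular Costs

**Upper bound.** The union of a design is a vertex cover, and $f$ is subadditive. So the optimal cost is at least the minimum of $f$ over vertex covers. A cover $S$ within a factor 2 of this minimum can be found in polynomial time [12, 17]. Color $S$ with nonzero vectors of length $\lceil\log(\chi+1)\rceil$. Each resulting intervention costs at most $f(S)$.

**One scale.** Let $q=64^J$ and $n=q^2$. Identify $V$ with the grid $[q]\times[q]$ by a uniformly random bijection, and call its rows and columns *lines*. For an integer $d\le q/8$, let $a,b:[q]\to[d]$ be independent uniformly random maps. Define
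$$
g_d(S)=\mathbb E_{a,b}\big|\{(a(i),b(j)):(i,j)\in S\}\big|,\qquad
f_d(S)=\min\Big\{d^2,\ \min_{T\subseteq S}\big(4g_d(T)+|S\setminus T|\big)\Big\}.
$$
The function $g_d$ is an average of coverage functions. Convolution with cardinality and truncation preserve monotone submodularity [9], so $f_d$ is monotone submodular. We have $f_d(S)\le\min\{d^2,|S|\}$ for every $S$, and $f_d\le4d$ on every line.

Suppose $T$ has at most $d^2$ points and at most $d$ on each line. Fix a point of $T$. Another point has the same image with probability $1/d$ if the two share a line, and with probability $1/d^2$ otherwise. So the expected number of points of $T$ with that image is at most 4. The size of the image of $T$ is the sum, over its points, of the reciprocal of this number. Jensen's inequality gives $g_d(T)\ge|T|/4$. The same holds for all subsets of $T$, and therefore $f_d(T)=|T|$.

Now fix $S\subseteq V$ independently of the bijection, and fix $T\subseteq S$ of size $\min\{d^2,|S|\}$. A given line contains at least $d$ points of $T$ with probability at most $\binom{d^2}dq^{-d}\le(ed/q)^d\le2^{-d}$. By monotonicity,
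$$\Pr\big[f_d(S)\ne\min\{d^2,|S|\}\big]\le2q\,2^{-d}.\tag{3}$$

**All scales.** For $1\le i\le J$ let $d_i=q/8^i$, so that $d_i\ge n^{1/4}$. With $p=|S|/n$, put
$$f(S)=\sum_{i=1}^J16^{-i}\frac{f_{d_i}(S)}{d_i^2},\qquad\bar f(S)=\sum_{i=1}^J16^{-i}\min\{1,64^ip\}.$$
The $2q$ lines form a design for $K_n$. Under $f$, its cost is at most $2q\sum_i16^{-i}\cdot4/d_i\le8$.

In contrast, every design is expensive under $\bar f$. Let $S$ be nonempty. If $p\ge64^{-J}$, the first $i\ge1$ with $64^ip\ge1$ contributes at least $p^{2/3}/16$. If $p<64^{-J}$, the last term equals $n^{1/6}p\ge p^{5/6}$. In both cases $\bar f(S)\ge p^{5/6}/16$.

The binary entropy function satisfies $h_2(p)\le p\log(e/p)\le4p^{5/6}$. In a design for $K_n$, the color of a uniformly random vertex has entropy $\log n$. Subadditivity of entropy, as in [18], now gives
$$\sum_j\bar f(I_j)\ge\frac1{64}\sum_jh_2(|I_j|/n)\ge\frac{\log n}{64}.$$

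**Indistinguishability.** Fix the random bits of an algorithm and run it on $\bar f$. It queries or outputs at most $2^{n^{1/5}}$ sets, none of which depends on the bijection. By (3) and a union bound, $f$ and $\bar f$ agree on all these sets with probability $1-o(1)$.

In that event the run on $f$ is identical. Its output is either not a design or costs at least $(\log n)/64$, while the optimum is at most 8. Averaging over the random bits, there is a bijection for which the algorithm achieves a ratio below $(\log n)/512$ with probability only $o(1)$. This proves Theorem 11. ∎
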